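# One least-squares step is enough: The Gap Theorem of Robust Standard Quadratic Optimization under Convex Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bomze, Kahr and Leitner showed that, for a closed convex uncertainty set, the completely positive relaxation gap of the Robust Standard Quadratic Optimization Problem coincides with its minimax gap. We give a short, self-contained proof. It minimizes the sum of squared shortfalls of finitely many scenarios and takes one derivative, towards a rank-one matrix. No minimax, separation, duality or fixed point theorem is used. The proof covers every nonempty convex uncertainty set, closed or not and bounded or not. Minima over this set are read as infima, which is already necessary for some closed convex sets.

## 1 Introduction

The *Standard Quadratic Optimization Problem (StQP)* asks for the maximum of a quadratic form $\mathbf x^\mathsf T\mathsf Q\mathbf x$ on the simplex

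$$\Delta^n:=\{\mathbf x\in\mathbb R^n_+:\mathbf e^\mathsf T\mathbf x=1\}.$$

Here $\mathbf e$ is the all-ones vector, and $\mathsf Q$ is any member of the space $\mathcal S^n$ of symmetric $n\times n$ matrices. Although nonconvex in general, this problem has an exact completely positive (CP) reformulation [3]. Bomze, Kahr and Leitner [4] studied how much of this exactness survives when the data are uncertain.

**Definition 1. (Robust StQP [4]).** Given $\mathsf Q\in\mathcal S^n$ and a nonempty *uncertainty set* $\mathcal U\subseteq\mathcal S^n$, the *RStQP* is the problem

$$p:=\max_{\mathbf x\in\Delta^n}\ \inf_{\mathsf U\in\mathcal U}\ \mathbf x^\mathsf T(\mathsf Q+\mathsf U)\mathbf x. \tag{1}$$

We call the matrices in $\mathsf Q+\mathcal U$ *scenarios*.

The main theorem of [4] (Theorem 1 there) has two parts. The CP relaxation always bounds $p$ from above. If $\mathcal U$ is closed and convex, its value is the one obtained by exchanging the two optimizations in (1). This exchange can strictly increase the value; see [2].

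The proof in [4] quotes the exactness result of [3] and von Neumann's minimax theorem [17]. The second citation carries the difficulty, since the theorem of [4] itself contains the minimax theorem for matrix games (Remark 1). Moreover, the version quoted requires two compact sets, so an unbounded $\mathcal U$ calls for an extension such as those of Kneser [12], Fan [9] or Sion [16]. Our aim is to shorten the complete argument, including the part hidden in these citations.

The tools we use are classical. Sums of squared positive parts were used as a potential for games by Brown and von Neumann [6]. Nikaidô [15] developed this idea into a proof of the minimax theorem, which Calder [8] recently simplified; these two papers are the closest earlier work. Passing to finitely many constraints by compactness is standard [5, 9, 12]. Reading a certificate from a nearest point or least-squares residual is familiar from [7, 18], and weights proportional to positive parts occur in [1, 10]. We claim neither these devices nor a new minimax theorem.

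**Contribution and outline.** The simplification is to measure shortfalls against the min-max value itself, and to vary only the lifted variable. The shortfalls are then the weights of a new scenario, and a solution of the StQP for that scenario gives a descent direction. No optimum over $\mathcal U$ has to be attained, so bounded and unbounded sets are treated at once. Section 1.1 describes the lifting. Section 2 contains the proof, and Section 3 compares it with the known routes.

### 1.1 Notation and lifting

We write $\langle\mathsf A,\mathsf X\rangle:=\operatorname{Tr}(\mathsf A\mathsf X)$ on $\mathcal S^n$, so that $\mathbf x^\mathsf T\mathsf A\mathbf x=\langle\mathsf A,\mathbf x\mathbf x^\mathsf T\rangle$. Further, $\mathsf E:=\mathbf e\mathbf e^\mathsf T$, the zero matrix is $\mathsf O$, and $s_+:=\max\{s,0\}$. The cone $\mathcal{CP}_n$ consists of the finite sums $\sum_j\mathbf z_j\mathbf z_j^\mathsf T$ with $\mathbf z_j\in\mathbb R^n_+$. The *lifted simplex* is

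$$\boldsymbol\Delta^{n\times n}:=\{\mathsf X\in\mathcal{CP}_n:\langle\mathsf E,\mathsf X\rangle=1\}.$$

The next fact is background in [4]. We include its standard proof, which is Carathéodory's argument, so that nothing has to be quoted.

**Lemma 1.** *The set $\boldsymbol\Delta^{n\times n}$ equals $\operatorname{conv}\{\mathbf x\mathbf x^\mathsf T:\mathbf x\in\Delta^n\}$ and is compact.*

*Proof.* The convex hull is clearly contained in $\boldsymbol\Delta^{n\times n}$. Conversely, let $\mathsf X=\sum_j\mathbf z_j\mathbf z_j^\mathsf T\in\boldsymbol\Delta^{n\times n}$ with nonzero $\mathbf z_j\in\mathbb R^n_+$. Put $\mathbf x_j:=\mathbf z_j/\mathbf e^\mathsf T\mathbf z_j\in\Delta^n$ and $\mu_j:=(\mathbf e^\mathsf T\mathbf z_j)^2$. Then $\mathsf X=\sum_j\mu_j\mathbf x_j\mathbf x_j^\mathsf T$ and $\sum_j\mu_j=\langle\mathsf E,\mathsf X\rangle=1$.

In such a representation with the fewest terms, the matrices $\mathbf x_j\mathbf x_j^\mathsf T$ are linearly independent. Otherwise we could shift the weights along a linear dependence until the first one vanishes, while their sum remains $\langle\mathsf E,\mathsf X\rangle=1$. Thus $d:=\dim\mathcal S^n$ terms suffice, and $\boldsymbol\Delta^{n\times n}$ is a continuous image of the compact set $\Delta^d\times(\Delta^n)^d$. □

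## 2 The relaxation value is the min-max value

The value of the CP relaxation and the min-max value are

$$r:=\max_{\mathsf X\in\boldsymbol\Delta^{n\times n}}\ \inf_{\mathsf U\in\mathcal U}\ \langle\mathsf Q+\mathsf U,\mathsf X\rangle,
\qquad
v:=\inf_{\mathsf U\in\mathcal U}\ \max_{\mathbf x\in\Delta^n}\ \mathbf x^\mathsf T(\mathsf Q+\mathsf U)\mathbf x. \tag{2}$$

The numbers $p,r,v$ lie in $[-\infty,\infty)$. The maxima defining $p$ and $r$ exist because an infimum of continuous functions is upper semicontinuous.

### 2.1 Shortfalls are weights

**Theorem 2. (Gap theorem [4]).** *Let $\mathsf Q\in\mathcal S^n$, and let $\mathcal U\subseteq\mathcal S^n$ be nonempty.*

*(a) We have $p\le r\le v$.*

*(b) If $\mathcal U$ is convex, then $r=v$. Hence the CP relaxation gap $r-p$ equals the minimax gap $v-p$ whenever these are defined, that is, whenever $v>-\infty$.*

*Proof.* (a) Restricting $\mathsf X$ to the matrices $\mathbf x\mathbf x^\mathsf T$ with $\mathbf x\in\Delta^n$ gives $p\le r$. Every $\mathsf X\in\boldsymbol\Delta^{n\times n}$ is a convex combination of these matrices. So $\langle\mathsf A,\mathsf X\rangle\le\max_{\mathbf x\in\Delta^n}\mathbf x^\mathsf T\mathsf A\mathbf x$ for each scenario $\mathsf A$, which gives $r\le v$.

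(b) Suppose $r<v$; in particular, $v$ is finite. As $\mathsf A$ ranges over the scenarios, the open sets $\{\mathsf X:\langle\mathsf A,\mathsf X\rangle<v\}$ cover the compact set $\boldsymbol\Delta^{n\times n}$. Choose scenarios $\mathsf A_1,\dots,\mathsf A_m$ giving a finite subcover, and let $\bar{\mathsf X}$ minimize

$$F(\mathsf X):=\sum_{i=1}^m\big(v-\langle\mathsf A_i,\mathsf X\rangle\big)_+^2$$

over $\boldsymbol\Delta^{n\times n}$. Since $\bar{\mathsf X}$ is covered, the *shortfalls* $y_i:=(v-\langle\mathsf A_i,\bar{\mathsf X}\rangle)_+$ have a positive sum $\sigma$. By convexity of $\mathcal U$,

$$\bar{\mathsf A}:=\frac1\sigma\sum_{i=1}^m y_i\mathsf A_i$$

is a scenario. The definition of $v$ therefore provides $\mathbf x\in\Delta^n$ with $\mathbf x^\mathsf T\bar{\mathsf A}\mathbf x\ge v$. On the other hand, $\langle\bar{\mathsf A},\bar{\mathsf X}\rangle<v$, because $y_i>0$ only if $\langle\mathsf A_i,\bar{\mathsf X}\rangle<v$. Since $s\mapsto s_+^2$ has derivative $2s_+$ everywhere,

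$$\frac{d}{dt}\,F\big((1-t)\bar{\mathsf X}+t\,\mathbf x\mathbf x^\mathsf T\big)\Big|_{t=0}
=-2\sum_{i=1}^m y_i\,\langle\mathsf A_i,\mathbf x\mathbf x^\mathsf T-\bar{\mathsf X}\rangle
=-2\sigma\big(\mathbf x^\mathsf T\bar{\mathsf A}\mathbf x-\langle\bar{\mathsf A},\bar{\mathsf X}\rangle\big)<0. \tag{3}$$

The segment from $\bar{\mathsf X}$ to $\mathbf x\mathbf x^\mathsf T$ lies in $\boldsymbol\Delta^{n\times n}$, so this contradicts the minimality of $\bar{\mathsf X}$. □

Whenever the minima over $\mathcal U$ written in [4] exist, for instance for compact $\mathcal U$, they equal the infima used here. Theorem 2 thus contains both parts of [4, Theorem 1].

### 2.2 Scope of the statement

The following remarks are not needed for the proof. For $\mathbf c\in\mathbb R^n$, put $\mathsf U_{\mathbf c}:=\frac12(\mathbf c\mathbf e^\mathsf T+\mathbf e\mathbf c^\mathsf T)$. Then $\mathbf x^\mathsf T\mathsf U_{\mathbf c}\mathbf x=\mathbf x^\mathsf T\mathbf c$ on $\Delta^n$, and $\langle\mathsf U_{\mathbf c},\mathsf X\rangle=(\mathsf X\mathbf e)^\mathsf T\mathbf c$ on $\mathcal S^n$.

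**Remark 1. (Matrix games are a special case).** Given $\mathsf B\in\mathbb R^{n\times k}$, take $\mathsf Q=\mathsf O$ and $\mathcal U=\{\mathsf U_{\mathsf B\mathbf q}:\mathbf q\in\Delta^k\}$. The map $\mathsf X\mapsto\mathsf X\mathbf e$ sends $\boldsymbol\Delta^{n\times n}$ onto $\Delta^n$, so $r=v$ reads

$$\max_{\mathbf x\in\Delta^n}\min_{\mathbf q\in\Delta^k}\mathbf x^\mathsf T\mathsf B\mathbf q=\min_{\mathbf q\in\Delta^k}\max_{\mathbf x\in\Delta^n}\mathbf x^\mathsf T\mathsf B\mathbf q.$$

Every self-contained proof of the gap theorem is therefore also a proof of von Neumann's theorem for matrix games.

**Remark 2. (Infima are necessary).** Take $n=2$, $\mathsf Q=\mathsf O$ and

$$\mathcal U=\{\mathsf U_{\mathbf c}:c_1>0,\ c_2\le-1/c_1\}.$$

This set is closed and convex, being an injective linear image of a closed convex subset of the plane. The StQP with data $\mathsf U_{\mathbf c}\in\mathcal U$ has value $\max\{c_1,c_2\}=c_1>0$. Hence $v=0$, and this infimum is not attained.

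## 3 What the proof saves

The proof in [4] is the only one we know that was written for this theorem. It takes fewer lines than ours as long as its citations are left unproved. By Remark 1, the relevant comparison is with the complete proofs obtained by supplying a minimax argument, and we go through the shortest ones known to us. Lemma 1 and part (a) are common groundwork, so only the inequality $r\ge v$ is at issue.

(i) *Separation.* Brief proofs of Fan's theorem, such as that of Borwein and Zhuang [5], combine a finite subcover with a separating hyperplane. One must establish the separation theorem, apply it to an auxiliary convex set, and check the signs of the normal vector. Our shortfalls play the role of that normal vector. They are explicit and nonnegative by definition, and (3) is the only calculation required. Separating directly in $\mathcal S^n$ avoids the subcover, but needs both the separation theorem and the fact that $\mathcal{CP}_n$ is the dual of the copositive cone.

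(ii) *A potential for both players.* Calder's version [8] of Nikaidô's argument minimizes an integral of squared positive parts over pairs of strategies. It concludes by integrating again and using skew-symmetry. Both sets must be compact with nonempty interior, and the separate extension in [8] treats the case where the unbounded set is a whole space. Fixing the level at $v$ removes the second variable, the integrals, the skew-symmetry step and these restrictions.

(iii) *Induction.* Komiya's proof [13] of Sion's theorem is general enough. Besides compactness, it needs a connectedness argument for two scenarios and an induction on the number of scenarios. Loomis's induction [14], reproduced in [19], concerns finite matrices, so both $\mathcal U$ and $\boldsymbol\Delta^{n\times n}$ would first have to be reduced to finite sets. Equation (3) handles all $m$ scenarios together on the full lifted simplex.

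(iv) *Learning algorithms.* Proofs by repeated play, as in [11], need an iteration, a regret estimate and a passage to the limit. Here a single minimizer replaces the sequence of iterates.

Each of these routes thus needs an auxiliary theorem or construction that Section 2.1 does without. This is the sense in which our proof is simpler. Several of the cited arguments also cover nonlinear payoffs, which the gap theorem does not require.

## 4 Conclusions

For every nonempty convex uncertainty set, the value of the CP relaxation of the RStQP is the infimum of the StQP values of its scenarios. Once the lifted simplex is known to be the compact convex hull of the matrices $\mathbf x\mathbf x^\mathsf T$ with $\mathbf x\in\Delta^n$, the proof consists of a finite subcover, a least-squares minimizer and one derivative. Convexity of the uncertainty set is used once, to average scenarios by their shortfalls. Closedness and boundedness of that set play no role.
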